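\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\cT}{\mathcal{T}}

\title{Maximising over the Nuisance Parameter Greedily:\\ Oracle Inequalities for Barnard's Test and Wang's Interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barnard's original test for two binomial proportions, and Wang's confidence limit for their difference, use no test statistic. They order the tables greedily, maximising over the nuisance parameter at each step. Both are exact by construction, but their accuracy appears to have been assessed only numerically. We prove guarantees for all sample sizes and all tables, for the versions that admit one table at a time and break ties arbitrarily. Barnard's one-sided $p$-value for equality is at most an absolute constant times Fisher's. It is therefore at most $CP\sqrt{\log(e/P)}$ for every valid monotone $p$-value $P$, and no valid $p$-value satisfies a bound of smaller order. Wang's lower limit with error rate $\alpha\le1/8$ is at least as large, at every table, as every monotone exact limit with error rate $\alpha/\{C\log^9(e/\alpha)\}$. At interior parameter values its large-sample distance from the estimate is thus governed by the true variance rather than the least-favourable one, with an inflation factor tending to one as $\alpha\to0$. For comparable sample sizes with total $N$, both procedures attain their nominal error to within $O(1/N)$ near every interior parameter value (every null value, for the test). The constants are not evaluated, and full efficiency at a fixed level remains open.
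\end{abstract}

\section{Introduction}

An interval for the difference $p_1-p_2$ of two binomial proportions can guarantee its coverage only if it is calibrated against the worst value of the nuisance parameter. \citet{M26} carries out this calibration for the normal approximation to the observed difference. The resulting elliptically optimal (EO) interval replaces
\[
V=\frac{p_1(1-p_1)}{n_1}+\frac{p_2(1-p_2)}{n_2}
\]
by its maximum $V^*$ over pairs with the hypothesised difference. It is longer than the ideal interval by the factor $\mathcal R=\sqrt{V^*/V}$, which persists in large samples and is unbounded when both proportions are extreme. That paper attributes the loss to maximisation and suggests giving up part of the guarantee to reduce it. This raises the question whether a procedure built from maximisation alone must suffer such a loss.

The oldest procedure of this kind is the CSM test of \citet{B47}. Starting from the most extreme table, it repeatedly admits to the rejection region the eligible table that raises the maximised size least. \citet{W10} applied the corresponding rule to confidence limits, admitting the table whose exact limit would be largest. Given the ordering, the limit is that of \citet{Bu57}; see \citet{LK10}. Barnard's test has come first in numerical comparisons of power \citep{MS94}, and Wang's interval is available in software \citep{SW13}. \citet{FH21} survey the subject.

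Theory is available when the tables are ordered by a specified statistic. The test of \citet{Bo70} improves on Fisher's by construction, and \citet{K01} studies the large-sample efficiency of Buehler limits built on approximate limits. These arguments do not reach the greedy ordering, which is the outcome of about $n_1n_2$ nested optimisations and has no formula. Nothing in the rule visibly prevents it from spending its level on one range of nuisance values while neglecting another. We know of no earlier proof even that Barnard's test is consistent, or that Wang's interval shrinks at the usual rate.

We show that such neglect is severely limited. The proofs never locate the greedy region. They follow one table that is still waiting to be admitted, and bound how far the size can grow while it waits, in the spirit of the analysis of list scheduling by \citet{G66}. For unbalanced designs this is combined with a first-order condition at the least-favourable parameter. The results are oracle inequalities: they compare the greedy procedure, table by table, with every monotone exact competitor.

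Two limitations should be stated here. First, the constants are absolute but unevaluated, so the theorems do not rank methods at a particular sample size. Second, we admit one table per step. Admitting all tied tables together, as Wang does, gives the same procedure when no ties occur. Balanced designs produce ties by symmetry, and our proofs do not cover that convention when ties occur.

Section~\ref{s:def} defines the procedures and Section~\ref{s:prop} establishes the properties of the greedy ordering. Section~\ref{s:main} states the oracle inequalities and Section~\ref{s:cov} treats the attained error. Section~\ref{s:comp} compares the procedures with the EO interval, and Section~\ref{s:conc} concludes. All proofs are in the appendix.

\section{The greedy test and the greedy interval}\label{s:def}

\subsection{Notation}

Let $X_1$ count the successes in the first sample and $X_2$ the \emph{failures} in the second. Then $X_i\sim\mathrm{Bin}(n_i,\theta_i)$ independently, where $\theta=(p_1,1-p_2)\in[0,1]^2$. The estimand is $\Delta(\theta)=\theta_1+\theta_2-1=p_1-p_2$. Put $N=n_1+n_2$ and
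\[
b_i(j;\theta_i)=\PP(X_i=j),\qquad G_i(j;\theta_i)=\PP(X_i\ge j),\qquad \zeta(u)=\sqrt{\log(e/u)} .
\]
A prime on $G_i$ denotes the derivative in $\theta_i$, so that $G_i'(j)=jb_i(j)/\theta_i$. We write $\kl$ for the Kullback--Leibler divergence between Bernoulli laws and $z_\alpha$ for the upper normal $\alpha$-quantile. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences, and $\asymp$ denotes equality up to such constants.

A \emph{table} is a value of $(X_1,X_2)$, and tables are ordered coordinatewise. Barnard's convexity condition requires a rejection region to be an \emph{upper set}, containing with each table all larger ones. For an upper set $R$, a table $x$ and $a\in[-1,1]$, define
\begin{gather*}
M_a(R)=\max_{\Delta(\theta)\le a}\PP_\theta(R),\\
Q(x;\theta)=G_1(x_1;\theta_1)G_2(x_2;\theta_2),\qquad Q_a(x)=\max_{\Delta(\theta)\le a}Q(x;\theta).
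\end{gather*}
For a fixed $\alpha\in(0,1)$ and non-empty $R$, let $a(R)=\min\{a:M_a(R)\ge\alpha\}$. By continuity, $M_{a(R)}(R)=\alpha$ unless $R$ contains every table.

\subsection{The two constructions}

\begin{definition}\label{d:greedy}
Start from $R_0=\emptyset$. At step $t$ choose a table $y_t\notin R_{t-1}$ such that $R_t=R_{t-1}\cup\{y_t\}$ is an upper set, according to one of the following rules, with ties broken arbitrarily.
\begin{itemize}
\item \emph{Barnard's rule} minimises $M_0(R_t)$. The $p$-value for $H_0:p_1\le p_2$ is $B(y_t)=M_0(R_t)$.
\item \emph{Wang's rule} maximises $a(R_t)$. The lower limit for $p_1-p_2$ is $L(y_t)=a(R_t)$.
\end{itemize}
\end{definition}

For Barnard's two-sided test, put $\bar y=(n_1-y_1,n_2-y_2)$ and replace $M_0(R)$ by the maximum of $\PP_\theta(R\cup\bar R)$ over $\Delta(\theta)=0$. If $\widetilde B(y_t)$ is the value reached at step $t$, the two-sided $p$-value is $B^\pm(y)=\min\{\widetilde B(y),\widetilde B(\bar y)\}$.

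\subsection{The competitors}

A $p$-value $P$, with values in $[0,1]$, is \emph{valid} if $\PP_\theta(P\le u)\le u$ for all $u$ and all $\theta$ in $H_0$. It is \emph{monotone} if it is non-increasing in the table. Both $B$ and Fisher's one-sided exact $p$-value $F$ are valid and monotone. A lower limit $L'$ has \emph{error rate} $\alpha'$ if $\PP_\theta\{L'>\Delta(\theta)\}\le\alpha'$ for all $\theta$, and is monotone if it is non-decreasing. Wang's limit is monotone with error rate $\alpha$.

A monotone procedure that rejects at $x$ rejects at every $y\ge x$. Hence valid monotone procedures satisfy
\begin{equation}\label{e:oracle}
P(x)\ge Q_0(x),\qquad\qquad Q_a(x)\le\alpha'\quad\text{for all }a<L'(x).
\end{equation}
For each $x$ these bounds are attained by a procedure that rejects only on $\{y\ge x\}$. Thus $Q_a(x)$ describes an oracle that chooses its procedure after seeing the table.

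\section{Properties of the greedy ordering}\label{s:prop}

\subsection{Binomial estimates}

The scale on which a binomial law responds to its parameter is
\[
w_i(\theta_i)=\frac{\theta_i(1-\theta_i)}{1+\sigma_i},\qquad\sigma_i^2=n_i\theta_i(1-\theta_i).
\]
Each $w_i$ is $1$-Lipschitz, and $\frac34(1+\sigma_i)\le1+n_iw_i\le1+\sigma_i$. We put $w(\theta)=w_1(\theta_1)+w_2(\theta_2)$. The following estimates are of a standard kind, and we need them uniformly up to the edges of the parameter space.

\begin{lemma}\label{l:bin}
Let $Y$ be a finite sum of independent Bernoulli variables, with mean $m$ and standard deviation $\sigma$. For an integer $j$, put $b=\PP(Y=j)$ and $G=\PP(Y\ge j)$. Suppose $G>0$ and write $\zeta=\zeta(G)$.
\begin{itemize}
\item[$(a)$] If $j\le m$, then $G\ge1/2$.
\item[$(b)$] $b/G\le C\zeta/(\zeta+\sigma)$. If $G\le1/4$, then also $b/G\ge c\zeta/(\zeta+\sigma)$.
\item[$(c)$] With $d=|j-m|/(1+\sigma)$, both $\PP(|Y-m|\ge|j-m|)$ and $(1+\sigma)b$ are at most $Ce^{-cd}$.
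\item[$(d)$] If $Y=X_i$, then $cG(1-G)\le w_iG'\le CG\zeta^2$.
\end{itemize}
\end{lemma}
\begin{proof}See Appendix~\ref{a:bin}.\end{proof}

\subsection{The cost of waiting}

Fix a table $x$, admitted at step $T$. For $0\le t<T$, let $x_t$ be a maximal element of $\{y\ge x\}\setminus R_t$, with $x_t=x_{t-1}$ whenever $x_{t-1}\notin R_t$. The table $x_t$ is eligible and still waiting. The sets
\[
S_{-1}=\emptyset,\qquad S_t=R_t\cup\{x_t\}\quad(0\le t<T)
\]
are increasing upper sets, and $S_{T-1}=R_T$. The difference $S_t\setminus S_{t-1}$ is a single table $u_t$, equal to $y_t$ or $x_t$. The $u_t$ are distinct, and both $x_t$ and $u_t$ are minimal in $S_t$.

Under Barnard's rule, put $m_t=M_0(S_t)$ and let $\theta^t$ attain this maximum, with $\Delta(\theta^t)=0$. Under Wang's rule, put $a_t=a(S_t)$ and let $\theta^t$ attain $M_{a_t}(S_t)$, with $\Delta(\theta^t)=a_t$. In both cases set
\[
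\gamma_t=\min\{\PP_{\theta^t}(x_t),\ \PP_{\theta^t}(u_t)\}.
\]

\begin{lemma}\label{l:wait}
$(a)$ Under Barnard's rule, $m_t-m_{t-1}\le\gamma_t$.

$(b)$ Under Wang's rule with $\alpha\le1/2$ and $x\ne(0,0)$, if $\gamma_t\le\alpha/2$, then $t\ge1$ and
\[
a_{t-1}-a_t\le Cw(\theta^t)\gamma_t/\alpha .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{a:wait}.\end{proof}

The minimum in $\gamma_t$ is what the greedy choice provides. A table far from $x_t$ costs almost nothing, because the two cannot be probable at the same parameter. A nearby table costs no more than $x_t$ does, however probable it is itself.

\subsection{A first-order condition}

When one proportion is estimated much more precisely than the other, Lemma~\ref{l:wait} must be summed over very many tables. The next lemma compensates for their number.

\begin{lemma}\label{l:corner}
Let $y$ be a minimal element of an upper set $S$. Suppose that $\theta$ maximises $\PP_\theta(S)$ among parameters with the same value of $\Delta$, that $\PP_\theta(y)>0$, and that $G_2(y_2)\le\PP_\theta(S)/2$. Then, at $\theta$,
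\[
\frac{n_1b_1(y_1)}{G_1(y_1)}\le3\,\frac{G_2'(y_2)}{G_2(y_2)} .
\]
The same holds with the two samples interchanged.
\end{lemma}
\begin{proof}See Appendix~\ref{a:corner}.\end{proof}

\section{The oracle inequalities}\label{s:main}

\subsection{Barnard's test}

\begin{theorem}\label{t:B}
There is an absolute constant $C$ such that the following hold for all $n_1,n_2\ge1$, every way of breaking ties in Definition~\ref{d:greedy}, and every table $x$.
\begin{itemize}
\item[$(a)$] $B(x)\le CF(x)$.
\item[$(b)$] $B(x)\le CP(x)\sqrt{\log(e/P(x))}$ for every valid monotone $p$-value $P$.
\item[$(c)$] $B^\pm(x)\le C\{N/\min(n_1,n_2)\}^2\min\{F(x),F(\bar x)\}$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{a:B}.\end{proof}

By part $(a)$, the one-sided test at level $\alpha$ rejects whenever Fisher's test rejects at level $\alpha/C$. It is therefore consistent and detects alternatives at the optimal rate. For $\alpha<1/2$, the change of level moves the normal critical value by at most $(\log C)/z_\alpha$, which vanishes as $\alpha\to0$.

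\subsection{Wang's interval}

\begin{theorem}\label{t:W}
There is an absolute constant $C$ with the following property. Let $0<\alpha\le1/8$ and put
\[
\alpha'=\frac{\alpha}{C\log^9(e/\alpha)} .
\]
For all $n_1,n_2\ge1$, every way of breaking ties in Definition~\ref{d:greedy}, and every table $x$, Wang's limit with error rate $\alpha$ satisfies $Q_{L(x)}(x)>\alpha'$. Consequently $L(x)\ge L'(x)$ for every monotone lower limit $L'$ with error rate $\alpha'$.
\end{theorem}
\begin{proof}See Appendix~\ref{a:W}.\end{proof}

Upper limits follow by interchanging successes and failures.

\subsection{Sharpness}

\begin{proposition}\label{p:sharp}
Let $0<q\le1/8$, and let $n_1=n_2$ be sufficiently large, depending on $q$.
\begin{itemize}
\item[$(a)$] Let $\psi$ be non-decreasing. If some valid $p$-value is at most $\psi(P)$ at every table, for every valid monotone $P$, then $\psi(q)\ge cq\sqrt{\log(e/q)}$.
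\item[$(b)$] If a lower limit with error rate $\alpha$ dominates every monotone limit with error rate $q$, then $\alpha\ge cq\sqrt{\log(e/q)}$.
\end{itemize}
\end{proposition}
\begin{proof}See Appendix~\ref{a:sharp}.\end{proof}

Thus Barnard's rule attains, up to a constant, the best oracle inequality available to any test. In Theorem~\ref{t:W} the exponent $9$ has not been optimised, but it cannot be reduced below $1/2$.

\section{Coverage error of the greedy procedures}\label{s:cov}

The limiting coverage of the EO interval exceeds the nominal level at every interior parameter value off a single line. The greedy procedures leave no region of persistent excess.

\begin{theorem}\label{t:cov}
Fix $\varepsilon>0$ and $0<\alpha\le1/8$. There is $C=C(\varepsilon,\alpha)$ such that the following hold whenever $n_1,n_2\ge\varepsilon N$ and $\theta^0\in[\varepsilon,1-\varepsilon]^2$.
\begin{itemize}
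\item[$(a)$] If $\Delta(\theta^0)=0$, then some $\theta$ with $\Delta(\theta)=0$, within distance $C\sqrt{(\log N)/N}$ of $\theta^0$, satisfies $\alpha-C/N\le\PP_\theta(B\le\alpha)\le\alpha$.
\item[$(b)$] Some $\theta$ within distance $C\sqrt{(\log N)/N}$ of $\theta^0$ satisfies $\alpha-C/N\le\PP_\theta\{L>\Delta(\theta)\}\le\alpha$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{a:cov}.\end{proof}

The order $1/N$ is that of the probability of a single typical table. The theorem concerns some point of each small neighbourhood, and does not assert pointwise convergence of the error to $\alpha$.

\section{Comparison and Discussion}\label{s:comp}

\subsection{Large samples}

\begin{corollary}\label{c:asym}
Let $\hat p_1,\hat p_2$ be the observed success proportions, and let $\alpha,\alpha'$ be as in Theorem~\ref{t:W}.
\begin{itemize}
\item[$(a)$] For every table, $L\ge\min\{r_1-r_2:\ \sum_in_i\kl(\hat p_i,r_i)\le\log(1/\alpha')\}$.
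\item[$(b)$] If $p_1,p_2\in(0,1)$ and $\alpha$ are fixed and $n_1,n_2\to\infty$, then almost surely
\[
\limsup\frac{\hat p_1-\hat p_2-L}{\sqrt V}\le z_\alpha+C\,\frac{\log(1+z_\alpha)}{z_\alpha} .
\]
\item[$(c)$] If $1>p_1>p_2>0$ are fixed and $n_i/N\to c_i>0$ as $N\to\infty$, then almost surely $-N^{-1}\log B\to\min_r\sum_ic_i\kl(p_i,r)$.
\end{itemize}
\end{corollary}
\begin{proof}See Appendix~\ref{a:asym}.\end{proof}

The exponent in $(c)$ is the largest possible for a valid $p$-value \citep{R70}, so Barnard's one-sided test is Bahadur efficient. For the EO interval with the same nominal one-sided error, the ratio in $(b)$ converges to $z_\alpha\mathcal R$. The bound for Wang's limit involves neither the proportions nor the allocation. Hence the exact greedy limit is asymptotically the tighter one whenever $\mathcal R$ exceeds an absolute constant, and for any $\mathcal R>1$ once $\alpha$ is small enough.

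\subsection{Rare events}

Take $n_1=n_2=n$, with $k$ successes in the first sample and none in the second. For fixed $k$ and large $n$, the EO interval contains zero. The exact test that orders tables by $\hat p_1-\hat p_2$ \citep{SS80} has a $p$-value of at least $1/2-o(1)$, as the nuisance value $1/2$ shows. In contrast, $Q_0\le F\le2^{-k}$. Thus $B\le C2^{-k}$, and Wang's limit is positive whenever $2^{-k}\le\alpha'$, for every $n\ge k$. The greedy procedures maximise over the same nuisance values as the other two. The difference lies in the ordering of the tables.

\section{Conclusions}\label{s:conc}

Maximising over the nuisance parameter does not force the least-favourable variance on an exact procedure. When the maximisation also chooses the ordering, the one-sided test loses at most a constant factor in level against Fisher's test. The confidence limit loses at most a power of $\log(1/\alpha)$ in level against any monotone exact competitor. Both statements include empty cells and arbitrarily unbalanced designs.

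We have not determined whether the attained error converges to $\alpha$ at each interior parameter value, as full efficiency at a fixed level would require. The best exponent in Theorem~\ref{t:W}, the need for the allocation factor in Theorem~\ref{t:B}$(c)$, and the effect of admitting tied tables together also remain open.

\appendix
\section{Proofs}
\renewcommand{\thesubsection}{\thesection.\roman{subsection}}

\subsection{Proof of Lemma~\ref{l:bin}}\label{a:bin}

The mass function $b(\cdot)$ of a Bernoulli sum is log-concave, and its modes lie within one of its mean \citep{D64}. If the mean is an integer, it is a median \citep{JS68}. Part $(a)$ follows by decreasing the success probabilities until the mean is $\lfloor m\rfloor$.

For $(b)$, Bernstein's inequality gives $j\le m+C(\sigma\zeta+\zeta^2)$. The upper bound is trivial unless $\sigma/\zeta$ exceeds a large constant. In that case $j\le m+C_1\sigma\zeta$ and $\tau=e(C_1+3)\zeta/\sigma\le1$. Tilting by $e^{\tau Y}$ yields a Bernoulli sum with mean at least $m+\tau\sigma^2/e\ge j+\sigma+2$, since every intermediate tilt has variance at least $\sigma^2/e$. Hence $e^{\tau i}b(i)$ is non-decreasing for $i\le j+\sigma$, and
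\[
G\ge b\sum_{0\le i\le\sigma}e^{-\tau i}\ge cb/\tau .
\]
For the lower bound, log-concavity makes the hazard non-decreasing, so $G\ge\frac12(1-b/G)^{j-\lfloor m\rfloor}$. When $G\le1/4$ we have $\log\{1/(2G)\}\ge\zeta^2/4$. Thus $-\log(1-b/G)\ge c\zeta/(\zeta+\sigma)$, which suffices.

The tail bound in $(c)$ is Bernstein's. The bound on $b$ follows from it and from $(b)$, applied to $Y$ or to the number of failures.

For $(d)$ we may assume $0<\theta_i<1$ and $G<1$. Then
\begin{equation}\label{e:cov}
\theta_i(1-\theta_i)G'=\EE[(Y-m)\mathbf 1\{Y\ge j\}]=G(1-G)\{\EE[Y\mid Y\ge j]-\EE[Y\mid Y<j]\}.
\end{equation}
The middle term is at most $\int_0^\infty\min\{G,\PP(Y-m>u)\}\,du\le C(1+\sigma)G\zeta^2$. One of the two conditioning events has probability at least $1/2$, so its conditional point masses are at most $C/(1+\sigma)$. Its conditional mean is then at distance at least $c(1+\sigma)$ from $j-\frac12$, which gives the lower bound. \qed

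\subsection{Proof of Lemma~\ref{l:wait}}\label{a:wait}

Removing $u_t$ from $S_t$ leaves $S_{t-1}$, and removing $x_t$ leaves $R_t$. For $t\ge1$ the set $S_{t-1}$ was a candidate for $R_t$, and for $t=0$ both are empty. Under Barnard's rule both sets therefore have size at most $m_{t-1}$. Evaluating at $\theta^t$ proves $(a)$.

In $(b)$ we have $\PP_{\theta^t}(S_t)=\alpha$ and $\gamma_0=\alpha$, so $t\ge1$. Remove from $S_t$ the table attaining $\gamma_t$ and call the result $S$. As before, $a(S)\ge a_{t-1}$. Put $f(\theta)=\PP_\theta(S)$. Every row and column of $S$ is a tail event, so the Efron--Stein inequality and Lemma~\ref{l:bin}$(d)$ give
\[
f(1-f)\le C(w_1\partial_1f+w_2\partial_2f).
\]
Follow the flow $\dot\theta_i=w_i(\theta_i)$ from $\theta^t$. It stays in the square, and $\log f$ increases at rate at least $c$ while $f\le1/2$. Thus $f$ rises from $\alpha-\gamma_t$ to $\alpha$ within time $C\gamma_t/\alpha$. Since $\dot w\le w$, the increase in $\Delta$ is at most $Cw(\theta^t)\gamma_t/\alpha$. This bounds $a(S)-a_t$. \qed

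\subsection{Proof of Lemma~\ref{l:corner}}\label{a:corner}

Write $f=\PP_\theta(S)$. Since $0<G_2(y_2)<1$, we have $0<\theta_2<1$. The part of $S$ with second coordinate below $y_2$ has probability at least $f/2$. By minimality of $y$, its first coordinates exceed $y_1$. As $b_1(y_1)>0$, it follows that $0<\theta_1<1$. Hence $\partial_1f=\partial_2f$, and $f<1$.

By \eqref{e:cov}, $\kappa_i(j)=G_i'(j)/G_i(j)$ is non-negative and non-decreasing in $j$. Conditioning on $X_2$ and keeping only the values below $y_2$ gives $\partial_1f\ge\kappa_1(y_1+1)f/2$. Also
\[
n_1b_1(y_1)=\theta_1G_1'(y_1)+(1-\theta_1)G_1'(y_1+1)\le\kappa_1(y_1+1)G_1(y_1).
\]
Now condition on $X_1$. A section $\{X_2\ge j\}$ with $j\le y_2$ has derivative at most $\kappa_2(y_2)G_2(j)$. Since $G_2(y_2)<1/2$, we have $y_2>n_2\theta_2$. For $j>y_2$, identity \eqref{e:cov} therefore gives $G_2'(j)\le G_2'(y_2)\le\kappa_2(y_2)f/2$. Hence $\partial_2f\le\frac32\kappa_2(y_2)f$, and so $\kappa_1(y_1+1)\le3\kappa_2(y_2)$. \qed

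\subsection{Proof of Theorem~\ref{t:B}}\label{a:B}

By symmetry assume $n_1\ge n_2$. Write $\PP_p$ for the law at $\theta=(p,1-p)$.

\emph{Step 0: the conditional law.} A table $y$ has $s=y_1+n_2-y_2$ successes in all. Put
\[
\varsigma(y)^2=\frac{s(N-s)}N,\qquad\rho^2=\frac{n_1n_2}{N(N-1)}\asymp\frac{n_2}N,\qquad\delta(y)=y_1-\frac{sn_1}N=y_2-\frac{(N-s)n_2}N .
\]
Given $s$, the variable $X_1$ is hypergeometric with standard deviation $\rho\varsigma$, and is distributed as a Bernoulli sum \citep{VM82}. Let $h(y)$ be its mass at $y_1$. Its upper tail is $F(y)$, and we put $\eta(y)=h(y)/F(y)$.

Let $\xi(p)=\sqrt N\arcsin\sqrt p$, $\xi(y)=\xi(s/N)$ and $\pi(y)=\PP_{s/N}(y)$. Bounding $\kl$ below through the Hellinger affinity gives $N\kl(r,p)\ge\{\xi(r)-\xi(p)\}^2$. Hence
\begin{equation}\label{e:bump}
\PP_p(y)=\pi(y)e^{-N\kl(s/N,p)}\le\pi(y)e^{-\{\xi(p)-\xi(y)\}^2}.
\end{equation}
We have $ds/d\xi=2\varsigma$, and $\varsigma$ is a $1$-Lipschitz function of $\xi$. Let $E$ be a set of tables with $0<s<N$ whose $\xi$-values lie in a unit interval, and let $s_0$ be the total of one of them. Then $N\kl(s/N,s_0/N)\le N(s-s_0)^2/\{s_0(N-s_0)\}\le C$ on $E$. Thus
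\begin{equation}\label{e:cell}
\sum_{y\in E}\pi(y)\le C\max_p\PP_p(E).
\end{equation}

Next we show that
\begin{equation}\label{e:FQ}
Q_0(y)\le F(y)\le CQ_0(y)\,\zeta(Q_0(y)).
\end{equation}
The first inequality is \eqref{e:oracle}. If $\delta(y)\le0$, Lemma~\ref{l:bin}$(a)$ at $p=s/N$ gives $Q_0(y)\ge1/4$. Otherwise $0<s<N$ and, at $p=s/N$, the mass $b_1$ is non-increasing from $y_1$ onwards. The total equals $s$ with probability $\asymp1/\varsigma$, and $\sigma_1\asymp\varsigma$. By Lemma~\ref{l:bin}$(b)$,
\[
F(y)\le C\varsigma\sum_{j\ge0}b_1(y_1+j)b_2(y_2+j)\le C\varsigma\,b_1(y_1)G_2(y_2)\le C\zeta(G_1)G_1G_2 .
\]
As $u\zeta(u)$ is increasing, \eqref{e:FQ} follows. Together with \eqref{e:oracle}, it reduces part $(b)$ to part $(a)$.

Suppose now that $F(y)\le1/4$. Then $0<s<N$, $\delta>0$ and $\varsigma\ge1/\sqrt2$. With $\zeta=\zeta(F(y))$, Lemma~\ref{l:bin}$(b)$ gives
\begin{equation}\label{e:haz}
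\eta(y)\asymp\frac\zeta{\zeta+\rho\varsigma}\ge\frac c\varsigma,\qquad\pi(y)\asymp\frac{F(y)\eta(y)}{\varsigma}.
\end{equation}
View $X_1$ as the number of first-sample units among the first $s$ in a random ordering. Raising $y_1$ or $y_2$ by one then reduces $F$ by the respective fractions
\[
D_1=\frac{\eta y_2}{N-s},\qquad D_2=\frac{\eta y_1}s .
\]
The ratio of successive hypergeometric masses gives, by telescoping, $\EE[(X_1-sn_1/N)\mathbf 1\{X_1\ge y_1\}\mid s]=hy_1y_2/N$. The left side is at least $\delta F$, and at least $F(1-F)$ as in \eqref{e:cov}. So $\eta y_1y_2/N\ge\max(\delta,3/4)$. Since $y_1\le s$, $y_2\le N-s$ and $\delta>0$, we obtain
\begin{equation}\label{e:D}
\min(D_1,D_2)\ge\frac{\max(\delta,3/4)}{\varsigma^2},\qquad D_2\ge\max\Bigl(\frac3{4y_2},\frac\eta2\Bigr),\qquad D_1\ge\frac{\eta n_2}N .
\end{equation}

\emph{Step 1: a minimal counterexample.} By \eqref{e:FQ}, fix $\varepsilon_0>0$ such that $Q_0(y)\le2\varepsilon_0$ implies $F(y)\le1/4$. It suffices to find a large absolute constant $A$ such that $B(x)\le AF(x)$ whenever $AF(x)\le\varepsilon_0$. Suppose this fails, and take a counterexample $x$ with the smallest value $q=F(x)$. All constants below are independent of $A$.

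Let $\cT=\{t:m_t>2Aq/3,\ m_{t-1}\le Aq\}$. Since $m_{T-1}=B(x)>Aq$, Lemma~\ref{l:wait} gives
\begin{equation}\label{e:need}
\sum_{t\in\cT}\gamma_t\ge Aq/3 .
\end{equation}
At any null parameter $x_t$ has probability at most $Q_0(x)\le q$. Hence the $u_t$, $t\in\cT$, lie in a single upper set of size at most $2Aq$, and in particular $F(u_t)\le1/4$. Moreover $B(x_t)$ and $B(u_t)$ are at least $M_0(R_t)\ge m_t-q>Aq/2$. By the minimality of $q$,
\[
F(x_t)>q/2,\qquad F(u_t)>q/2\qquad(t\in\cT).
\]

\emph{Step 2: the waiting table does not move far.} From now on $\varsigma,\eta,\pi$ and $D=D_1$ without arguments are evaluated at $x$. Let $v\ge x$ with $F(v)>q/2$. Along an increasing lattice path from $x$ to $v$, the fractions $D_i$ sum to at most $\log2$. Note that $N/\{s(N-s)\}=1/s+1/(N-s)$. By \eqref{e:D}, each of $s$, $N-s$ and the second coordinate therefore changes by a bounded factor along the path. By \eqref{e:haz}, so do $\varsigma$, $\eta$, $\pi$ and $D_1$.

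It follows that the path has at most $C/D$ steps in the first coordinate and at most $C/\eta\le C\varsigma$ in the second. Each step changes $\xi$ by at most $C/\varsigma$. Thus, using \eqref{e:D} once more,
\begin{equation}\label{e:Lam}
|\xi(v)-\xi(x)|\le C\Lambda,\qquad\text{where}\quad\Lambda=1+\frac1{D\varsigma}\le C\varsigma .
\end{equation}

\emph{Step 3: each step costs at most $C\pi/\Lambda$.} Let $t\in\cT$, $v=x_t$, $s=s(v)$ and $\theta^t=(p,1-p)$. We claim that
\begin{equation}\label{e:cheap}
\PP_p(v)\le C\pi/\Lambda .
\end{equation}
By \eqref{e:bump}, we may assume that $\Lambda$ exceeds a large absolute constant and that $|\xi(p)-\xi(v)|\le\sqrt\Lambda$. Then $D\varsigma\asymp1/\Lambda$ and $|Np-s|\le C\varsigma\sqrt\Lambda$. By \eqref{e:D},
\[
0<Nv_1/n_1-s\le2\delta(v)\le CD\varsigma^2\le C\varsigma .
\]
Put $p'=\max(p,v_1/n_1)$. Every $r\in[p,p']$ satisfies
\[
|Nr-s|\le C\varsigma\sqrt\Lambda\le C\varsigma^2/\sqrt\Lambda\le\tfrac12\min(s,N-s).
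\]
On this interval, therefore, $N(1-r)\asymp N-s$ and $\sigma_2\asymp\rho\varsigma$.

Let $g(r)=G_2(v_2;1-r)$ and $\eta_2(r)=b_2(v_2;1-r)/g(r)$. Then
\begin{equation}\label{e:g}
-(\log g)'=\frac{v_2\eta_2}{1-r}\le CND\,\frac{\eta_2}\eta,\qquad\qquad\frac{\eta_2}\eta\le C\max\Bigl\{1,\frac{\zeta(g)}{\zeta(q)}\Bigr\},
\end{equation}
where the last bound uses Lemma~\ref{l:bin}$(b)$ and \eqref{e:haz}. Since $G_1(v_1;p')\ge1/2$ and $Q_0(v)\le q$, we have $g(p')\le2q$. Wherever $g\ge q$, its logarithmic derivative is at most $CND$ in size, and $ND(p'-p)\le CD\varsigma\sqrt\Lambda\le C$. Hence $g(p)\le Cq$, which is below $m_t/2$ when $A$ is large. Lemma~\ref{l:corner} now applies to $S_t$ and $v$. With \eqref{e:g} and the monotonicity of $u\zeta(u)^2$, it gives
\[
\PP_p(v)\le\frac{CND}{n_1}\,\frac{\eta_2(p)^2g(p)}\eta\le CD\eta q\asymp\pi D\varsigma\asymp\pi/\Lambda .
\]

\emph{Step 4: summation.} For $d\in\mathbb Z$ let $J_d=\{t\in\cT:d\le\xi(u_t)-\xi(x)<d+1\}$, and put $e_d=1+|d|/\varsigma$. For $u=u_t$ with $t\in J_d$ we have $\varsigma(u)\le Ce_d\varsigma$. By \eqref{e:haz} and $F(u)>q/2$,
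\[
\pi(u)\ge c\pi\,\frac{F(u)}q\min\Bigl\{1,\frac{\zeta(F(u))}{\zeta(q)}\Bigr\}e_d^{-2}\ge c\pi\,e_d^{-2}\sqrt{F(u)/q}.
\]
Consider those $u$ with $2^{j-1}q<F(u)\le2^jq$, where $j\ge0$. By \eqref{e:cell}, the validity of $F$, and Step~1, their values $\pi(u)$ sum to at most $C\min(2^j,A)q$. Dividing by the lower bound and summing over $j$, we find
\[
|J_d|\le Ce_d^2\sqrt A\,q/\pi,\qquad\text{and also}\qquad\sum_{t\in J_d}\pi(u_t)\le CAq .
\]
Take $C_2$ large. For $|d|\le C_2\Lambda$ we have $e_d\le C$. By \eqref{e:cheap}, these values of $d$ contribute at most $C\sqrt A\,q$ in total to \eqref{e:need}.

For $|d|>C_2\Lambda$, \eqref{e:Lam} gives $|\xi(u_t)-\xi(x_t)|\ge|d|/2$. Bounding the minimum by the geometric mean, \eqref{e:bump} gives $\gamma_t\le C\{\pi\cdot\pi(u_t)\}^{1/2}e^{-d^2/16}$. By the Cauchy--Schwarz inequality,
\[
\sum_{t\in J_d}\gamma_t\le CA^{3/4}q\,(1+|d|)e^{-d^2/16}.
\]
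Summing over $d$ in \eqref{e:need} yields $A\le CA^{3/4}$, which is false for large $A$. This proves $(a)$ and $(b)$.

\emph{Step 5: the two-sided test.} Apply the argument to $\widetilde B$. Lemma~\ref{l:wait}$(a)$ holds with the probability of $v$ replaced by $\PP_p(v)+\PP_{1-p}(v)$, and the two-sided size dominates $M_0$. Step~1 therefore holds with $m_t-2q$ in place of $m_t-q$, and Step~2 is unchanged. Replace $\xi(p)$ by $\min\{\xi(p),\xi(1-p)\}$. Then \eqref{e:bump} holds for the pair probability up to a factor $2$, while \eqref{e:cell}, \eqref{e:Lam} and the Lipschitz property of $\varsigma$ persist.

Omit Step~3 and use $\gamma_t\le C\pi$ instead. Step~4 gives $A\le C\Lambda\sqrt A+CA^{3/4}$. By \eqref{e:haz} and \eqref{e:D}, $\Lambda\le CN/n_2$. This is a contradiction when $A$ is a large multiple of $(N/n_2)^2$, which proves $(c)$. \qed

\subsection{Proof of Theorem~\ref{t:W}}\label{a:W}

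The case $x=(0,0)$ is trivial. Otherwise put $\hat a=L(x)$ and $q=Q_{\hat a}(x)\in(0,\alpha]$. Let $\lambda=\log(e/\alpha)$ and $\mu=\log(e/q)\ge\lambda$. We prove that
\begin{equation}\label{e:goal}
\alpha\le Cq\mu^9 .
\end{equation}
Since $q\mu^9\le C\sqrt q$, this forces $\mu\le C\lambda$ and hence $q>\alpha'$. The final assertion of the theorem then follows from \eqref{e:oracle}. We may assume that $q/\alpha$ is below a small absolute constant.

\emph{Step 1: localisation.} Let $\hat\theta$ attain $Q_{\hat a}(x)$, with $\Delta(\hat\theta)=\hat a$. Put
\[
\hat w=w(\hat\theta),\qquad\epsilon=\hat w/\mu,\qquad K(\theta)=\|\theta-\hat\theta\|_\infty/\hat w .
\]
Each $G_i(x_i;\cdot)$ is log-concave, being constant or a beta distribution function with parameters at least one. Let $\kappa_i$ be its logarithmic derivative at $\hat\theta_i$. One of the two factors of $q$ is below $1/2$. Its parameter is interior, and we call its logarithmic derivative $\nu$. By optimality, $\kappa_i\ge\nu$ if $\hat\theta_i>0$, and $\kappa_i\le\nu$ if $\hat\theta_i<1$. Apply Lemma~\ref{l:bin}$(d)$ to that factor and to the coordinate with the larger $w_i$. This gives $c/\hat w\le\nu\le C\mu/\hat w$.

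Suppose $\Delta(\theta)\le\hat a+\epsilon$. Log-concavity gives $Q(x;\theta)\le qe^{\nu\epsilon}$. If $K=K(\theta)>1$, some coordinate of $\theta$ lies at least $(K-1)\hat w$ below that of $\hat\theta$, so its factor is at most $e^{-\nu(K-1)\hat w}$. Thus
\begin{equation}\label{e:loc}
Q(x;\theta)\le C\min\{q,e^{-cK(\theta)}\}\qquad\text{whenever }\Delta(\theta)\le\hat a+\epsilon .
\end{equation}
Let $\cT=\{t:a_t\le\hat a+\epsilon\}$. For $t\in\cT$ we have $\gamma_t\le Cq\le\alpha/2$, so Lemma~\ref{l:wait}$(b)$ applies. Since $a_{T-1}=\hat a$,
\begin{equation}\label{e:needW}
\frac{\alpha\hat w}\mu\le C\sum_{t\in\cT}w(\theta^t)\gamma_t .
\end{equation}

\emph{Step 2: three cases.} Fix $t\in\cT$ with $\gamma_t>0$. Write $\theta=\theta^t$, $w=w(\theta)$, $K=K(\theta)$ and $\omega_i=1/(1+n_iw)$. In this step and the next, label the samples so that $w_2\ge w_1$ at $\theta$. Then $\omega_2\asymp1/(1+\sigma_2)$. For a small absolute $c_1\le1/4$, put
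\[
\tau=c_1w/\lambda,\qquad\theta'=(\min\{1,\theta_1+\tau\},\ \theta_2-\tau).
\]
Then $\Delta(\theta')\le a_t$. Since $w\le(1+2K)\hat w$, we also have $K(\theta')\ge K/2-1$. By Lemma~\ref{l:bin}$(d)$, passing from $\theta_2$ to $\theta_2'$ at most halves any tail $G_2$ that exceeds $\alpha/2$. For $y\in\{x_t,u_t\}$ write $G_2=G_2(y_2;\theta_2)$. One of the following cases occurs.
\begin{itemize}
\item[(I)] $G_2\le\alpha/2$. Lemma~\ref{l:corner}, Lemma~\ref{l:bin}$(d)$ and $b_1\le G_1$ give
\[
b_1(y_1;\theta_1)\le C\omega_1\zeta(G_2)^2G_1(y_1;\theta_1).
\]
\item[(II)] $G_2>\alpha/2$ and $y_1>n_1\theta_1'$. Then $\theta_1'=\theta_1+\tau$, and $G_1'(y_1;r)\ge n_1b_1(y_1;\theta_1)$ for $r\in[\theta_1,\theta_1']$. Integration and $b_1\le G_1$ give
\[
b_1(y_1;\theta_1)\le C\lambda\omega_1G_1(y_1;\theta_1').
\]
\item[(III)] $G_2>\alpha/2$ and $y_1\le n_1\theta_1'$. Then $Q(y;\theta')\ge G_2/4$, by Lemma~\ref{l:bin}$(a)$.
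\end{itemize}
In every case $b_2(y_2;\theta_2)\le C\omega_2G_2\zeta(G_2)$, by Lemma~\ref{l:bin}$(b)$.

\emph{Step 3: the cost of a step.} For $y=x_t$, case (III) is excluded by \eqref{e:loc}. Put $Q^*=\max\{Q(x;\theta),Q(x;\theta')\}\le\alpha$. Cases (I) and (II) then give
\begin{equation}\label{e:x}
\PP_\theta(x_t)\le C\omega_1\omega_2\,Q^*\zeta(Q^*)^3\le C\omega_1\omega_2\min\{q\mu^{3/2},e^{-cK}\}.
\end{equation}
For $y=u_t$, put $d_i=\omega_i|y_i-n_i\theta_i|$ and $d=d_1+d_2$. We claim that, for a large absolute $C_3$,
\begin{equation}\label{e:u}
\PP_\theta(u_t)\le C\omega_1\omega_2e^{-cd}\qquad\text{if }d\ge C_3\lambda .
\end{equation}
Lemma~\ref{l:bin}$(c)$ gives $b_2\le C\omega_2e^{-cd_2}$ and $b_1\le C\omega_1\beta e^{-c\beta d_1}$, where $\beta=(1+n_1w)/(1+\sigma_1)\ge3/4$. This proves \eqref{e:u} when $d_1\ge1$.

If $d_1<1$, then $d_2\ge d-1$, so either $G_2\le Ce^{-cd}\le\alpha/2$ or $G_2>1/2$. In the first event, case (I) gives \eqref{e:u}. In the second, case (III) would give $Q(u_t;\theta')>1/8\ge\alpha$. That is impossible, because $u_t\in S_t$ and $\Delta(\theta')\le a_t$. So case (II) holds, and its factor $\lambda$ is absorbed by $e^{-cd_2}$. This proves \eqref{e:u}.

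Put $k_t=1+K+d$. By \eqref{e:x} and \eqref{e:u},
\begin{equation}\label{e:cost}
\gamma_t\le C\omega_1\omega_2\,q\mu^{3/2}\ \text{ always},\qquad\gamma_t\le C\omega_1\omega_2e^{-ck_t}\ \text{ if }k_t\ge C\mu .
\end{equation}

\emph{Step 4: summation.} Let $\ell_i=1+n_i\hat w$. Let $j$ be the coordinate with the larger $w_j$ at $\hat\theta$, let $\hat\sigma_j$ be its standard deviation there, and let $i$ be the other coordinate. Then $|\sigma_j^2-\hat\sigma_j^2|\le Kn_j\hat w\le2K\hat\sigma_j$, so $\hat\sigma_j\le\sigma_j+2K$ and $\omega_j\le Ck_t/\ell_j$. Also $w\omega_i\le(1+2K)\hat w/\ell_i$, because $w/(1+n_iw)$ increases with $w$. Hence
\[
w\omega_1\omega_2\le Ck_t^2\,\hat w/(\ell_1\ell_2).
\]
For each coordinate $l$, the $l$th entry of $u_t$ is within $Kn_l\hat w+d(1+n_lw)\le Ck_t^2\ell_l$ of $n_l\hat\theta_l$. The $u_t$ are distinct, so at most $Ck^4\ell_1\ell_2$ steps have $k_t\le k$. By \eqref{e:cost},
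\[
\sum_{t\in\cT}w(\theta^t)\gamma_t\le C\hat w\Bigl(q\mu^{15/2}+\sum_{k\ge C_4\mu}k^6e^{-ck}\Bigr)\le C\hat w\,q\mu^{15/2}
\]
for a large absolute $C_4$. With \eqref{e:needW}, this proves \eqref{e:goal}. \qed

\subsection{Proof of Proposition~\ref{p:sharp}}\label{a:sharp}

Let $n_1=n_2=n$, $\theta=(\frac12,\frac12)$ and $Z_i=(2X_i-n)/\sqrt n$. Write $\bar\Phi$ for the upper normal tail. By the central limit theorem and the log-concavity of $\bar\Phi$, uniformly for bounded $(Z_1,Z_2)$,
\[
Q_0(X)=\sup_r\bar\Phi(Z_1-r)\bar\Phi(Z_2+r)+o(1)=\bar\Phi\bigl((Z_1+Z_2)/2\bigr)^2+o(1).
\]
Choose $z$ with $\bar\Phi(z)^2=q/2$. By Mills' ratio,
\[
\liminf_n\PP_\theta\{Q_0(X)<q\}\ge\bar\Phi(\sqrt2z)\ge cq\,\zeta(q).
\]
The bounds \eqref{e:oracle} are attained. On the event $\{Q_0(X)<q\}$, the $p$-value in $(a)$ is therefore at most $\psi(q)$. On the same event the limit in $(b)$ is positive, since $Q_a(X)\le q$ for some $a>0$. Validity at $\theta$ gives both claims. \qed

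\subsection{Proof of Theorem~\ref{t:cov}}\label{a:cov}

Here constants may depend on $\varepsilon$ and $\alpha$, and we may assume $N$ large. Take $x$ with coordinates $\lfloor n_i\theta_i^0\rfloor$, so that $Q(x;\theta^0)\ge1/4>\alpha$. Consider the steps with $\Delta(\theta^t)\le\Delta(\theta^0)+N^{-1/2}$. Call such a step \emph{near} if $\|\theta^t-\theta^0\|_\infty\le C_5\sqrt{(\log N)/N}$, and \emph{remote} otherwise.

At a remote step, one coordinate of $\theta^t$ lies below that of $\theta^0$ by at least half this distance. For large $C_5$, Hoeffding's inequality gives $\gamma_t\le Q(x;\theta^t)\le N^{-4}$. There are at most $N^2$ steps, so the remote $\gamma_t$ sum to at most $N^{-2}$. At a near step every table has probability at most $C/N$, by Lemma~\ref{l:bin}$(c)$.

In $(a)$, $m_t$ rises from $0$ to $B(x)>\alpha$ in increments of at most $C/N$, and remote steps contribute at most $N^{-2}$ in total. So some near step has $\alpha-C/N\le m_t\le\alpha$. For that step $R_t\subseteq\{B\le\alpha\}$ and $\PP_{\theta^t}(R_t)\ge\alpha-C/N$.

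In $(b)$, $L(x)\le\Delta(\theta^0)$. If all the steps considered were remote, Lemma~\ref{l:wait}$(b)$ would give $N^{-1/2}\le CN^{-2}$. So a near step exists. There $\PP_{\theta^t}(R_t)\ge\alpha-C/N$, and $L\ge a_t=\Delta(\theta^t)$ on $R_t$. Lowering $\theta^t$ slightly makes the last inequality strict. The upper bounds in both parts are validity. \qed

\subsection{Proof of Corollary~\ref{c:asym}}\label{a:asym}

By Theorem~\ref{t:W}, some $\theta$ with $\Delta(\theta)\le L(x)$ has $Q(x;\theta)>\alpha'$. Replace each $\theta_i$ by $\min(\theta_i,x_i/n_i)$. Chernoff's bound shows that the new point lies in the likelihood region of $(a)$, and $\Delta$ has not increased.

For $(b)$, the region shrinks to $(p_1,p_2)$, and on it $\kl(\hat p_i,r_i)=(1+o(1))(\hat p_i-r_i)^2/\{2p_i(1-p_i)\}$. By the Cauchy--Schwarz inequality the limit superior is at most $\sqrt{2\log(1/\alpha')}$. Mills' ratio gives $2\log(1/\alpha')\le z_\alpha^2+C\log(1+z_\alpha)$.

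For $(c)$, suppose $\hat p_1>\hat p_2$ and put $I=\min_r\sum_in_i\kl(\hat p_i,r)$. Chernoff's bound and the probability of the observed table give $(N+1)^{-2}e^{-I}\le Q_0\le e^{-I}$. Theorem~\ref{t:B} and \eqref{e:FQ} give $Q_0\le B\le CQ_0\zeta(Q_0)$. The strong law completes the proof. \qed

\end{document}
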